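# How large can quantile oriented sensitivity indices be when the inputs are independent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent inputs, first-order Sobol' indices sum to at most one. Quantile Oriented Sensitivity Analysis (QOSA) indices have no ANOVA decomposition and are known to break this rule. We determine what replaces it. For every dimension $p$ and level $\alpha$, we compute the largest possible sum of first-order QOSA indices. It is of order $\sqrt p$ and is reached by a $k$-out-of-$p$ system. When the output distribution is prescribed, the sum is bounded uniformly in $p$ if and only if the quantile function is pointwise Lipschitz at $\alpha$. In that case the indices of all orders are dominated by an ANOVA decomposition of bounded mass. Otherwise we give an exact asymptotic equivalent of the largest sum. For a Gaussian output, the best dimension-free bound is equivalent to $\frac13\log\frac1{1-\alpha}$ as $\alpha\to1$. Finally, the indices of proper groups of inputs can follow any monotone pattern, below a ceiling which tends to one at extreme levels.

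**Key words:** Quantile Oriented Sensitivity Analysis, pinball loss, independent inputs, ANOVA decomposition, sharp inequalities.

## 1 Introduction

Global sensitivity analysis apportions the uncertainty of a model output among the inputs (see Da Veiga et al. (2021)). The indices of Sobol' (1993) can be read as shares because of the decomposition of Hoeffding (1948). Under independence, interaction terms are nonnegative and main effects add up to at most one.

QOSA indices, introduced in Fort et al. (2016), use the pinball loss instead of the squared loss. Wang et al. (2024) estimate the index $S_U^\alpha$ of every group $U$ of inputs from a single random forest, and point out that these indices have no ANOVA decomposition. This raises a question: what does independence of the inputs imply about the numbers $S_U^\alpha$? Elie-Dit-Cosaque and Maume-Deschamps (2021) proved that first-order indices sum to at most one in additive models. They observed numerically that this fails at high levels for a product of two exponential variables. Fissler and Pesenti (2023) noted that interactions of score-based indices can have either sign. To our knowledge, no sharp bound on QOSA indices is available for general models.

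The closest results concern binary outputs. Among Boolean functions of uniform bits, majority maximizes the sum of the correlations with the inputs (O'Donnell (2014), Chapter 2). He et al. (2022) bound the total mutual and quadratic information of independent signals. They also solve the case of two signals and a binary state, where the constant $4-2\sqrt2$ of Section 3 already appears. De Lara and Gossner (2020) relate the value of one weak signal to the local smoothness of the decision problem, and a similar mechanism operates in Section 4. Cover and Van Campenhout (1977) showed that Bayes errors of groups of features can be ranked in any order compatible with inclusion, when the features may be dependent.

In this paper, we answer the question in three steps. First we find the best constant in every inequality $\sum_jw_jS_j^\alpha\le C$ with nonnegative weights. Secondly we fix the output distribution, and show that its behavior near the $\alpha$-quantile decides whether a dimension-free bound exists. Finally we construct independent inputs with prescribed indices of all orders, and give the sharp lower bound on the second-order interaction index of Kala (2019).

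Section 2 sets the notation and reduces QOSA indices to events. Sections 3, 4 and 5 carry out the three steps. Examples are given in Section 6, and auxiliary proofs are gathered in Appendix A.

## 2 General framework and tools

This section defines the indices and gives three lemmas used throughout. We fix $\alpha\in(0,1)$ and $p\ge2$, and write $\tau=1-\alpha$ and $[p]=\{1,\dots,p\}$. We denote by $\varphi_\alpha$ the standard normal density at the standard normal $\alpha$-quantile.

### 2.1 QOSA indices

The pinball loss and the associated dispersion of an integrable variable $Z$ are
$$\psi_\alpha(y,\theta)=(y-\theta)_+-\tau(y-\theta),\qquad D_\alpha(Z)=\min_{\theta\in\mathbb R}\mathbb E\,\psi_\alpha(Z,\theta).$$
The minimum is reached at the $\alpha$-quantiles of $Z$.

A *model* consists of **independent** real inputs $X_1,\dots,X_p$ and an integrable, non-constant output $Y=m(\boldsymbol X)$. We put $L=D_\alpha(Y)>0$ and, for $U\subseteq[p]$,
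$$S_U^\alpha=1-\frac1L\,\mathbb E\Big[\min_{\theta\in\mathbb R}\mathbb E[\psi_\alpha(Y,\theta)\mid \boldsymbol X_U]\Big].$$
We write $S_j^\alpha$ for $S^\alpha_{\{j\}}$, and similarly for other set functions. The map $U\mapsto S_U^\alpha$ is nondecreasing, with $S^\alpha_\emptyset=0$ and $S^\alpha_{[p]}=1$. Changing $Y$ into $-Y$ exchanges $\alpha$ and $\tau$.

The next lemma, proved in Appendix A, allows us to use noise and vector inputs in our constructions.

**Lemma 2.1.** *Let $X_1,\dots,X_p,\varepsilon$ be independent random vectors, and let $Y=m(\boldsymbol X,\varepsilon)$ be integrable and non-constant. There is a model with the same output distribution and the same indices $S_U^\alpha$ for all $U\ne[p]$.*

### 2.2 Reduction to events

Let $r(x)=\min\{\alpha x,\tau(1-x)\}$. For an event $A$, put $\pi_U=\mathbb P(A\mid\boldsymbol X_U)$ and
$$g_U(A)=r(\mathbb P(A))-\mathbb E\,r(\pi_U).$$
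Since $r(x)=\alpha x-(x-\tau)_+=\tau(1-x)-(\tau-x)_+$, we have
$$g_U(A)=\begin{cases}\mathbb E(\pi_U-\tau)_+&\text{if }\mathbb P(A)\le\tau,\\ \mathbb E(\tau-\pi_U)_+&\text{if }\mathbb P(A)\ge\tau.\end{cases}\tag{2.1}$$
Both $g_U(A)$ and $r(\mathbb P(A))$ are unchanged when $(A,\alpha)$ is replaced by $(A^c,\tau)$. The following is a form of the mixture representation of the pinball loss (see Ehm et al. (2016)).

**Lemma 2.2.** *We have $L=\int_{\mathbb R}r(\mathbb P(Y>t))\,dt$ and $L\,S_U^\alpha=\int_{\mathbb R}g_U(\{Y>t\})\,dt$.*

*Proof.* Write $\psi_\alpha(y,\theta)=\int(\alpha\mathbb I_{\{\theta\le t<y\}}+\tau\mathbb I_{\{y\le t<\theta\}})\,dt$. If $\theta$ is the lower $\alpha$-quantile of $Y$, then $t\ge\theta$ is equivalent to $\mathbb P(Y>t)\le\tau$. Taking expectations gives the first formula. Applying it to the conditional distribution of $Y$ gives the second. □

### 2.3 Dispersion of a sum

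We also need two properties of $D_\alpha$, proved in Appendix A.

**Lemma 2.3.**

*(a) If $\mathbb P(A)=\tau$, then $\operatorname{Cov}(\mathbb I_A,Z)\le D_\alpha(Z)$. Equality holds if $\{Z>\theta\}\subseteq A\subseteq\{Z\ge\theta\}$ for some $\theta$.*

*(b) If $Z$ has variance $\sigma^2$ and is a sum of independent variables with $|Z_j-\mathbb EZ_j|\le c$, then $|D_\alpha(Z)-\sigma\varphi_\alpha|\le c/2$.*

## 3 Sharp bounds for first-order QOSA indices

In this section the output distribution is free. For $w\in[0,\infty)^p$, define
$$\mathcal M(w)=\frac1{\alpha\tau}\max_{b\in[0,1]^p}D_\alpha\Big(\sum_{j=1}^pw_jB_j\Big),$$
where the $B_j$ are independent Bernoulli$(b_j)$ variables. The maximum exists by continuity. Replacing $B_j$ by $1-B_j$ shows that $\mathcal M(w)$ is the same at levels $\alpha$ and $\tau$.

**Theorem 3.1.** *The maximum of $\sum_jw_jS_j^\alpha$ over all models with $p$ inputs is $\mathcal M(w)$.*

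*Proof.* By Lemma 2.2, the upper bound follows if every event $A$ with $q=\mathbb P(A)\in(0,1)$ satisfies
$$\sum_jw_jg_j(A)\le\mathcal M(w)\,r(q).\tag{3.1}$$
By symmetry we may assume $\rho:=q/\tau\le1$. The variables $B_j=\mathbb I_{\{\pi_j>\tau\}}$ are independent, and $b_j=\mathbb EB_j\le\rho$ by Markov's inequality. Let $Z=\sum_jw_jB_j$. By (2.1), for every $\theta$,
$$\sum_jw_jg_j(A)=\mathbb E[(\mathbb I_A-\tau)Z]\le q\theta+\mathbb E(Z-\theta)_+-\tau\,\mathbb EZ.\tag{3.2}$$

The right-hand side depends only on the distribution of $Z$. We may therefore write $B_j=B_j'C_j$, with $B_j'\sim\text{Bernoulli}(b_j/\rho)$ and $C_j\sim\text{Bernoulli}(\rho)$, all independent. Let $Z'=\sum_jw_jB_j'$. Given the $B_j'$, the variable $Z$ lies in $[0,Z']$ and has mean $\rho Z'$.

For $\theta\ge0$, the function $x\mapsto(x-\theta)_+$ is convex and vanishes at $0$. Hence $\mathbb E(Z-\theta)_+\le\rho\,\mathbb E(Z'-\theta)_+$, and (3.2) is at most $\rho\,\mathbb E\psi_\alpha(Z',\theta)$. Take for $\theta$ an $\alpha$-quantile of $Z'$, which is nonnegative. We obtain the bound
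$$\rho D_\alpha(Z')\le\rho\,\alpha\tau\mathcal M(w)=r(q)\mathcal M(w),$$
which proves (3.1).

Conversely, let $b$ reach the maximum defining $\mathcal M(w)$. Take $X_j=B_j$ and $Z=\sum_jw_jB_j$. Breaking ties with an independent noise, choose an event $A$ of probability $\tau$ giving equality in Lemma 2.3(a). For $Y=\mathbb I_A$ we have $L=\alpha\tau$ and $g_j(A)\ge\operatorname{Cov}(\mathbb I_A,B_j)$. Thus $\sum_jw_jS_j^\alpha\ge\mathcal M(w)$, and Lemma 2.1 removes the noise. □

For equal weights the maximization can be carried out. For $1\le k\le p$, let $x_k\in(0,1)$ be the solution of $\mathbb P(\mathrm{Bin}(p,x_k)\ge k)=\tau$.

**Theorem 3.2.** *The maximum of $\sum_jS_j^\alpha$ over all models with $p$ inputs is*
$$M_p(\alpha)=\frac1{\alpha\tau}\max_{1\le k\le p}\ k\binom pk x_k^{\,k}(1-x_k)^{p-k+1}.$$
*For a maximizing $k$, it is reached by $Y=\mathbb I_{\{X_1+\dots+X_p\ge k\}}$ with Bernoulli$(x_k)$ inputs. Moreover,*
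$$\Big|M_p(\alpha)-\frac{\varphi_\alpha\sqrt p}{2\alpha\tau}\Big|\le\frac1{2\alpha\tau}.$$

*Proof.* Among sums of $p$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function (Hoeffding (1956), Theorem 3). It is thus enough to maximize $D_\alpha(N)$ over $N\sim\mathrm{Bin}(p,x)$.

Put $x_0=0$ and $x_{p+1}=1$, so that $x_0<x_1<\dots<x_{p+1}$. For $x\in[x_k,x_{k+1}]$, the integer $k$ is an $\alpha$-quantile of $N$, so $D_\alpha(N)=\mathbb E\psi_\alpha(N,k)$. This is a Bernstein polynomial of a convex function, hence it is convex in $x$. The maximum is therefore reached at some $x_k$, and $1\le k\le p$ because $D_\alpha(N)=0$ for $x\in\{0,1\}$. At $x=x_k$, Lemma 2.3(a) gives
$$D_\alpha(N)=\operatorname{Cov}(\mathbb I_{\{N\ge k\}},N)=x(1-x)\frac{d}{dx}\mathbb P(N\ge k)=k\binom pkx^k(1-x)^{p-k+1}.$$
The extremal model is that of Theorem 3.1 with $A=\{N\ge k\}$. The last estimate follows from Lemma 2.3(b), since the largest value of $\operatorname{Var}N$ is $p/4$. □

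At the median, the Sobol' inequality survives for the squares of the indices.

**Corollary 3.3.** *Every model satisfies $\sum_j(S_j^\alpha)^2\le1/(4\alpha\tau)$. In particular $\sum_j(S_j^{1/2})^2\le1$, with equality for $Y=X_1$.*

*Proof.* The equality case of Lemma 2.3(a) and the Cauchy–Schwarz inequality give $D_\alpha(Z)\le\sqrt{\alpha\tau\operatorname{Var}Z}$. Hence $\mathcal M(w)\le\|w\|_2/(2\sqrt{\alpha\tau})$. Take $w_j=S_j^\alpha$. □

For two inputs we can describe the whole set of possible values.

**Corollary 3.4.** *Let $a=\max(\alpha,\tau)$. The set of pairs $(S_1^\alpha,S_2^\alpha)$ arising from models with two inputs is*
$$\mathcal K=\{s\in[0,1]^2:\ s_1+s_2-a\,s_1s_2\le1\}.$$
*In particular $M_2(1/2)=4-2\sqrt2$.*

*Proof.* The constraint reads $(1-as_1)(1-as_2)\ge1-a$. So $\mathcal K$ is compact, convex, and stable under decreasing a coordinate towards $0$. To see that it contains all pairs of indices, it suffices to show that $\mathcal M(w)\le\max_{s\in\mathcal K}w\cdot s$ when $w_1\ge w_2\ge0$.

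Let $Z=w_1B_1+w_2B_2$, and consider the events $A_1=\{B_1B_2=1\}$, $A_2=\{B_1=1\}$ and $A_3=\{B_1+B_2\ge1\}$. On the set of $b\in(0,1)^2$ where none of them has probability $\tau$, the $\alpha$-quantile of $Z$ is locally constant. There $D_\alpha(Z)$ is locally affine in each $b_j$, hence harmonic. By the maximum principle only three cases remain, which we evaluate with Lemmas 2.2 and 2.3(a).

- If some $b_j\in\{0,1\}$, or if $\mathbb P(A_2)=\tau$, then $D_\alpha(Z)\le\alpha\tau\,w\cdot s$ with $s=(1,0)$.
- If $\mathbb P(A_1)=\tau$, then $D_\alpha(Z)=\alpha\tau\,w\cdot s$ with $s_j=(1-b_j)/\alpha$. Here $s_1+s_2-\alpha s_1s_2=1$.
- If $\mathbb P(A_3)=\tau$, then $D_\alpha(Z)=\alpha\tau\,w\cdot s$ with $s_j=b_j/\tau$. Here $s_1+s_2-\tau s_1s_2=1$.

In each case $s\in\mathcal K$.

Conversely, assume by symmetry that $a=\alpha$. The models $Y=B_1B_2$ with $b_1b_2=\tau$ have indices $(1-b_j)/\alpha$, which run through the curved boundary of $\mathcal K$. Replacing $Y$, with probability $1-c$, by an independent Bernoulli$(\tau)$ variable multiplies both indices by $c$. This fills $\mathcal K$. □

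## 4 Bounds for a given output distribution

The extremal outputs above are binary. In this section we fix a non-degenerate distribution function $F$ with finite mean and quantile function $Q(u)=\inf\{t:F(t)\ge u\}$, and we study
$$\Sigma_p(F,\alpha)=\sup\Big\{\sum_{j=1}^pS_j^\alpha:\ \text{models with $p$ inputs and }Y\sim F\Big\}.$$

### 4.1 Localization at the quantile level

Let $\mu$ be the measure on $(0,1)$ given by $\mu([u,u'))=Q(u')-Q(u)$. It is the image of Lebesgue measure under $F$, restricted to $(0,1)$. After enlarging the probability space, we can write $Y=Q(V)$ with $V$ uniform on $(0,1)$. Define
$$\xi_U(u)=\mathbb P(V>u\mid\boldsymbol X_U)-(1-u),\qquad h_d(x)=\begin{cases}(x-d)_+&\text{if }d\ge0,\\(d-x)_+&\text{if }d<0.\end{cases}$$
Since $\{Y>t\}=\{V>F(t)\}$, Lemma 2.2 and (2.1) give
$$L=\int r(1-u)\,\mu(du),\qquad L\,S_U^\alpha=\int\mathbb E\,h_{u-\alpha}(\xi_U(u))\,\mu(du).\tag{4.1}$$

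Let $\delta_0=\min(\alpha,\tau)/2$ and $J=[\alpha-\delta_0,\alpha+\delta_0]$. The behavior of $Q$ near $\alpha$ is described by
$$\kappa=\sup_{0<\delta\le\delta_0}\frac{\mu([\alpha-\delta,\alpha+\delta])}{\delta},\qquad H(x)=\int_Jh_{u-\alpha}(x)\,\mu(du).$$
We have $\kappa<\infty$ if and only if $Q(\alpha+\delta)-Q(\alpha-\delta)=O(\delta)$ as $\delta\to0$. The function $H$ is nonnegative, convex and $\mu(J)$-Lipschitz, with $H(0)=0$. By Fubini's theorem,
$$H(x)=\int_0^x\big(Q(\alpha+s)-Q(\alpha)\big)\,ds\qquad\text{for }|x|\le\delta_0.$$
If $\kappa<\infty$, then $|H'(x)|\le\kappa\min(|x|,\delta_0)$ almost everywhere, so
$$H(x)\le\kappa\min(x^2/2,\ \delta_0|x|).\tag{4.2}$$

For $0<\eta\le1/2$, the convexity of $h_d$ and (4.1) yield
$$L\,S_U^\alpha\le(1-\eta)\,\mathbb EH\Big(\frac{\xi_U(\alpha)}{1-\eta}\Big)+R_U(\eta),\tag{4.3}$$
where
$$R_U(\eta)=\int_J\eta\,\mathbb Eh_{u-\alpha}\Big(\frac{\xi_U(u)-\xi_U(\alpha)}\eta\Big)\mu(du)+\int_{J^c}\mathbb Eh_{u-\alpha}(\xi_U(u))\,\mu(du).\tag{4.4}$$

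We call *ANOVA function* a set function $U\mapsto\sum_{\emptyset\ne T\subseteq U}\sigma_T$ with all $\sigma_T\ge0$. Its *mass* is $\sum_T\sigma_T$. The key point is that the remainder behaves like a Sobol' index, whatever $F$ is.

**Lemma 4.1.** *The map $U\mapsto R_U(\eta)$ is bounded above by an ANOVA function of mass at most $L/(2\eta\alpha\tau)$.*

*Proof.* By the Hoeffding decomposition, for every event $A$, the map $U\mapsto\operatorname{Var}\mathbb P(A\mid\boldsymbol X_U)$ is an ANOVA function of mass at most $\mathbb P(A)(1-\mathbb P(A))$. Thus $\mathbb E(\xi_U(u)-\xi_U(\alpha))^2$ and $\mathbb E\xi_U(u)^2$ are ANOVA functions, of masses at most $|u-\alpha|$ and $u(1-u)$.

The first integrand in (4.4) vanishes at $u=\alpha$. For $d\ne0$ we use $h_d(x)\le x^2/(4|d|)$. This bounds $R_U(\eta)$ by an ANOVA function of mass at most
$$\frac{\mu(J)}{4\eta}+\int_{J^c}\frac{u(1-u)}{4|u-\alpha|}\,\mu(du).$$
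On $J$ we have $r(1-u)\ge\alpha\tau/2$. For $u>\alpha+\delta_0$ we have $r(1-u)=\alpha(1-u)$ and $u/(u-\alpha)\le3\alpha/(2\delta_0)$. The last integrand is then at most
$$\frac{3\,r(1-u)}{8\delta_0}\le\frac{r(1-u)}{\alpha\tau}.$$
The case $u<\alpha-\delta_0$ is symmetric. We conclude with the first formula in (4.1) and $2\eta\le1$. □

### 4.2 Growth with the dimension

For $v\ge0$, define
$$\Lambda(v)=\sup\{\mathbb EH(\xi):\ \mathbb E\xi=0,\ \mathbb E\xi^2\le v\}.$$
This function is finite and nondecreasing, with $\Lambda(0)=0$. Mixing distributions shows that it is concave, so $\Lambda(v)/v$ is nonincreasing.

**Theorem 4.2.** *If $\kappa=\infty$, then $\Sigma_p(F,\alpha)\to\infty$ as $p\to\infty$, and*
$$\Sigma_p(F,\alpha)\sim\frac pL\,\Lambda\Big(\frac{\varphi_\alpha^2}p\Big).$$

*Proof.* Let $a_p=p\Lambda(\varphi_\alpha^2/p)$. Taking $\xi=\pm2\delta$ with equal probabilities gives $\Lambda(4\delta^2)\ge\frac\delta2\mu([\alpha-\delta,\alpha+\delta])$ for $\delta\le\delta_0$. Since $\kappa=\infty$ and $\Lambda(v)/v$ is monotone, $a_p\to\infty$. Fix $\eta\in(0,1/2)$.

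*Upper bound.* Consider any model with $Y\sim F$ and put $\xi_j=\xi_{\{j\}}(\alpha)$, so that $\sum_j\mathbb E\xi_j^2\le\alpha\tau$. Let $\zeta_j=\xi_j^{[\eta]}$ be the centered truncation of Lemma A.1. By (4.3), Lemmas 4.1 and A.1, and the Lipschitz property of $H$,
$$L\sum_jS_j^\alpha\le\sum_j\mathbb EH\Big(\frac{\zeta_j}{1-\eta}\Big)+C_\eta,$$
where $C_\eta$ depends only on $F$, $\alpha$ and $\eta$.

We bound $\sigma^2=\sum_j\operatorname{Var}\zeta_j$ as in the proof of the "$2/\pi$ theorem" for Boolean functions (O'Donnell (2014), Section 5.4). The $\zeta_j$ are independent and bounded by $2\eta$, so Lemmas A.1 and 2.3 give
$$\sigma^2\le\sum_j\operatorname{Cov}(\xi_j,\zeta_j)=\operatorname{Cov}\Big(\mathbb I_{\{V>\alpha\}},\sum_j\zeta_j\Big)\le\sigma\varphi_\alpha+\eta.$$
Hence $\sigma\le\varphi_\alpha+\eta/\varphi_\alpha$. By concavity of $\Lambda$,
$$\sum_j\mathbb EH\Big(\frac{\zeta_j}{1-\eta}\Big)\le p\,\Lambda\Big(\frac{\sigma^2}{(1-\eta)^2p}\Big)\le\Big(\frac{1+\eta/\varphi_\alpha^2}{1-\eta}\Big)^2a_p.$$
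Letting $p\to\infty$ and then $\eta\to0$ gives $\limsup L\Sigma_p/a_p\le1$.

*Lower bound.* By concavity of $\Lambda$, we can choose a centered $\xi$ with
$$\mathbb E\xi^2\le(1-2\eta)\varphi_\alpha^2/p,\qquad p\,\mathbb EH(\xi)\ge(1-2\eta)a_p-1.$$
Let $e_p=a_p^{-1/2}$ and let $X_1,\dots,X_p$ be independent copies of $\xi^{[e_p]}$. By Lemma A.1, $|X_j|\le2e_p$ and
$$p\,\mathbb EH(X_1)\ge(1-2\eta)a_p-O(\sqrt{a_p}).\tag{4.5}$$
Let $Z=X_1+\dots+X_p+\varepsilon$, where $\varepsilon$ is an independent centered Gaussian variable chosen so that $\operatorname{Var}Z=(1-\eta)\varphi_\alpha^2$. Then $\operatorname{Var}\varepsilon\ge\eta\varphi_\alpha^2$. Put $V=F_Z(Z)$ and $Y=Q(V)$, where $F_Z$ is the distribution function of $Z$. Then $Y\sim F$.

By Lindeberg's theorem, $Z$ and $Z-X_1$ converge in distribution to $\mathcal N(0,(1-\eta)\varphi_\alpha^2)$. Their characteristic functions are dominated by $\exp(-\eta\varphi_\alpha^2t^2/2)$. By Fourier inversion, the density of $Z-X_1$ therefore converges uniformly to the limiting density. The latter equals $(1-\eta)^{-1/2}>1$ at the limiting $\alpha$-quantile.

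Let $z_p(u)$ be the $u$-quantile of $Z$. It tends to the limiting $\alpha$-quantile, uniformly over $|u-\alpha|\le2e_p$. Hence, for large $p$ and all such $u$, the function
$$\chi_u(x)=\mathbb P(Z-X_1>z_p(u)-x)-(1-u)$$
has derivative at least $1$ on $[-2e_p,2e_p]$.

Now $\xi_{\{1\}}(u)=\chi_u(X_1)$, and both $\chi_u(X_1)$ and $X_1$ are centered. Put $d=u-\alpha$ and let $h_d'$ be the right derivative of $h_d$. By convexity,
$$\mathbb Eh_d(\chi_u(X_1))\ge\mathbb Eh_d(X_1)+\mathbb E\big[h_d'(X_1)(\chi_u(X_1)-X_1)\big]\ge\mathbb Eh_d(X_1).$$
The second inequality holds because the added term is the covariance of two nondecreasing functions of $X_1$. For $|d|>2e_p$ the resulting bound is trivial, as $h_d(X_1)=0$.

So (4.1) gives $LS_j^\alpha\ge\mathbb EH(X_1)$ for each $j$. With (4.5) and Lemma 2.1, we get $\liminf L\Sigma_p/a_p\ge1-2\eta$. Let $\eta\to0$. □

We can now characterize the output distributions for which the ANOVA inequality survives up to a constant.

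**Theorem 4.3.** *The following are equivalent.*

*(i) $Q(\alpha+\delta)-Q(\alpha-\delta)=O(\delta)$ as $\delta\to0$.*

*(ii) There is $C<\infty$ such that, for every $p$ and every model with $Y\sim F$, the map $U\mapsto S_U^\alpha$ is bounded above by an ANOVA function of mass at most $C$.*

*(iii) $\sup_p\Sigma_p(F,\alpha)<\infty$.*

*When they hold, one can take $C=\dfrac{\kappa\alpha\tau}L+\dfrac1{\alpha\tau}$.*

*Proof.* Under (i), inequalities (4.2) and (4.3) with $\eta=1/2$ give
$$LS_U^\alpha\le\kappa\,\mathbb E\xi_U(\alpha)^2+R_U(1/2).$$
The first term is an ANOVA function of mass at most $\kappa\alpha\tau$, so Lemma 4.1 gives (ii). Summing over singletons gives (iii). Finally, (iii) implies (i) by Theorem 4.2. □

**Remark:** Condition (i) holds when $F$ has a density bounded away from zero near $Q(\alpha)$. Since $Q$ is monotone, it also holds at almost every level for any $F$. Under (ii), if each input belongs to at most $k$ of the groups $U_1,\dots,U_n$, then $\sum_iS_{U_i}^\alpha\le kC$.

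### 4.3 Extreme quantile levels

We do not determine the best constant in (iii) at a fixed level. For usual light tails, we determine it asymptotically as $\alpha\to1$.

**Assumption 1.** *On some half-line $[t_0,\infty)$, we have $F<1$ and $F$ has a density $f$. There are $c,\beta>0$ such that $f(t)/(1-F(t))\sim c\beta t^{\beta-1}$ as $t\to\infty$.*

This covers Gaussian ($\beta=2$), gamma ($\beta=1$) and Weibull outputs.

**Theorem 4.4.** *Under Assumption 1, as $\alpha\to1$,*
$$\sup_p\Sigma_p(F,\alpha)\sim\frac1{1+\beta}\log\frac1{1-\alpha}.$$

*Proof.* Write $\ell=\log(1/\tau)$, $z=Q(\alpha)$, $q(t)=1-F(t)$ and $I=\int_{-\infty}^z\log(1/q(t))\,dt$. By Lemma A.3, $L\sim\tau z$ and $I\sim z\ell/(1+\beta)$. So we must show that $L\sup_p\Sigma_p\sim\tau I$.

*Lower bound.* Take $Y=\min_jX_j$ with $\mathbb P(X_j>t)=q(t)^{1/p}$. We have $\mathbb P(Y>t\mid X_j)=0$ on $\{X_j\le t\}$. So for $t<z$, (2.1) gives $g_j(\{Y>t\})\ge\tau(1-q(t)^{1/p})$. Lemma 2.2 and Fatou's lemma yield $L\sup_p\Sigma_p\ge\tau I$.

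*Upper bound.* Here $\delta_0=\tau/2$. We sum (4.3) over singletons, with $\eta=1/2$, and bound the terms with Lemma A.2, whose notation $\mathrm{kl}$ and $\lambda$ we use. All estimates are uniform in $p$ and in the model.

The inequality $(1+y)\log(1+y)-y\ge\frac13\min(y^2,|y|)$ for $y\ge-1$, together with (4.2), gives $\frac12H(2x)\le3\kappa\tau\,\mathrm{kl}(\tau+x,\tau)$ for $x\ge-\tau$. The terms involving $H$ thus sum to at most $3\kappa\tau^2\ell$.

For $u\in J$ and $d=|u-\alpha|>0$, the first integrand of (4.4) is $\mathbb E(d/2-\pi_j)_+$. Here $\pi_j$ is the conditional probability, given $X_j$, that $V$ lies between $\alpha$ and $u$, an event of probability $d$. These integrands sum to at most $d\log(1/d)/|\lambda(1/2)|=O(\tau\ell)$, and $\mu(J)\le\kappa\tau/2$. The two contributions so far are therefore $O(\kappa\tau^2\ell)$, which is $O(\tau z)$ by Lemma A.3.

The integrals over $J^c$ sum to at most
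$$\int\frac{q(t)\log(1/q(t))}{|\lambda(\tau/q(t))|}\,dt,$$
taken over the $t$ with $q(t)\in(0,1)\setminus[\tau/2,3\tau/2]$. We fix $K>3/2$ and split this set into three parts.

- Where $q<\tau/2$, we have $\lambda(\tau/q)\ge\log(\tau/q)$, so the integrand is at most $q\,(1+\ell/\log2)$. By Lemma A.3 this part is $O(\tau z)$.
- Where $3\tau/2<q\le K\tau$, the definition of $\lambda$ shows that the integrand equals $\tau\log(1/q)/(1-e^{\lambda(\tau/q)})$, which is $O(\tau\ell)$. This part has length at most $z-Q(1-K\tau)=o(z)$.
- Where $q>K\tau$, the same expression shows that the contribution is at most $\tau I/(1-e^{\lambda(1/K)})$.

Thus $\limsup_{\alpha\to1}L\sup_p\Sigma_p/(\tau I)\le1/(1-e^{\lambda(1/K)})$, and the right-hand side tends to $1$ as $K\to\infty$. □

## 5 Higher order QOSA indices

The bounds above limit the size of the indices. We now show that independence does not limit their pattern. Let
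$$c_n(\alpha)=\big(\alpha^{1/n}+\tau^{1/n}\big)^{-n}.$$

**Theorem 5.1.** *Let $n=2^p-2$. Let $v$ be a nondecreasing function on the proper subsets of $[p]$, with $v(\emptyset)=0$ and $v\le c_n(\alpha)$. Then there is a model with $S_U^\alpha=v(U)$ for every $U\ne[p]$.*

*Proof.* List the nonempty proper subsets as $T_1,\dots,T_n$, so that $v_k=v(T_k)$ is nonincreasing, and put $v_{n+1}=0$. Let $c=c_n(\alpha)$ and $b=\tau^{1/n}/(\alpha^{1/n}+\tau^{1/n})$. Then $b^n=c\tau$ and $(1-b)^n=c\alpha$.

We share one random bit among the members of each $T_k$, as in secret sharing schemes (Benaloh and Leichter (1990)). Take independent variables $W_{k,j}$, for $j\in T_k$, uniform on $[0,1)$. Let $X_j=(W_{k,j})_{k:\,j\in T_k}$. Let $B_k$ be the indicator that the fractional part of $\sum_{j\in T_k}W_{k,j}$ is less than $b$. Given $\boldsymbol X_U$, the bits $B_k$ with $T_k\subseteq U$ are known, and the others are independent Bernoulli$(b)$.

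Define
$$G_k=\prod_{l\le k}\frac{B_l}b-\prod_{l\le k}\frac{1-B_l}{1-b},\qquad\Pi=\tau+\alpha\tau\sum_{k=1}^n(v_k-v_{k+1})G_k.$$
Since $-1/(c\alpha)\le G_k\le1/(c\tau)$ and $v_1\le c$, we have $\Pi\in[0,1]$. Let $Y$ be Bernoulli$(\Pi)$ given $\boldsymbol X$. Then $\mathbb EY=\tau$, so
$$\alpha\tau S_U^\alpha=\mathbb E\big(\mathbb E[\Pi\mid\boldsymbol X_U]-\tau\big)_+.$$

Fix a nonempty $U\ne[p]$. Let $\mathcal I=\{k:T_k\subseteq U\}$ and $i=\min\mathcal I$. The variable $\mathbb E[G_k\mid\boldsymbol X_U]$ is obtained by keeping only the factors with $l\in\mathcal I$ in both products. It is zero for $k<i$. For $k\ge i$, its first product vanishes when $B_i=0$ and its second product vanishes when $B_i=1$. Therefore
$$\big(\mathbb E[\Pi\mid\boldsymbol X_U]-\tau\big)_+=\alpha\tau\sum_{k\ge i}(v_k-v_{k+1})\prod_{l\in\mathcal I,\ l\le k}\frac{B_l}b.$$
Taking expectations gives $S_U^\alpha=v_i=\max_{T\subseteq U}v(T)=v(U)$. Lemma 2.1 concludes the proof. □

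**Remark:** At every level, a small multiple of any monotone $v$ with $v(\emptyset)=0$ is realized. So any ranking of proper groups compatible with inclusion occurs. Moreover $c_n(\alpha)\to1$ as $\alpha\to0$ or $1$. Every such $v$ with values in $[0,1)$ is therefore realized exactly at all sufficiently extreme levels.

In particular the interaction index $S_{\{i,j\}}^\alpha-S_i^\alpha-S_j^\alpha$ of Kala (2019) can be negative under independence. Its smallest value is as follows.

**Theorem 5.2.** *For every model and all disjoint $U,U'\subseteq[p]$,*
$$S_{U\cup U'}^\alpha-S_U^\alpha-S_{U'}^\alpha\ge-c_2(\alpha)=-\frac1{1+2\sqrt{\alpha(1-\alpha)}}.$$
*Equality holds for two single inputs of a model with $p=3$.*

*Proof.* Let $c=c_2(\alpha)$ and $b=\sqrt{c\tau}$, so that $(1-b)^2=c\alpha$. By Lemma 2.2 and symmetry, it suffices to show that
$$\Delta:=g_U(A)+g_{U'}(A)-g_{U\cup U'}(A)\le c\,\alpha q$$
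whenever $q=\mathbb P(A)=\rho\tau$ with $\rho\le1$.

The variables $B=\mathbb I_{\{\pi_U>\tau\}}$ and $B'=\mathbb I_{\{\pi_{U'}>\tau\}}$ are independent. Let $x=\sqrt{\mathbb EB\,\mathbb EB'}$, so that $\mathbb E\max(B,B')\ge2x-x^2$. By (2.1),
$$g_U(A)+g_{U'}(A)=\mathbb E\big[(\mathbb I_A-\tau)\big(BB'+\max(B,B')\big)\big].$$
Also $g_{U\cup U'}(A)\ge\mathbb E[(\mathbb I_A-\tau)C]$ for both $C=\max(B,B')$ and $C=BB'$. These two choices give
$$\Delta\le\alpha x^2\qquad\text{and}\qquad\Delta\le q-\tau(2x-x^2).$$
If $x^2\le cq$, the first bound suffices. Otherwise $x>\sqrt\rho\,b\ge\rho b$. Since $2x-x^2$ is increasing and concave on $[0,1]$, we get $2x-x^2\ge\rho(2b-b^2)=\rho(1-c\alpha)$. The second bound then gives $\Delta\le c\alpha q$.

For equality, let $Y$ be the majority of three independent bits with parameters $b,b,\tau$. Then $\mathbb EY=\tau+\alpha b^2-\tau(1-b)^2=\tau$, and (2.1) gives $S_1^\alpha=S_2^\alpha=S_{\{1,2\}}^\alpha=b^2/\tau=c$. □

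## 6 Examples and numerical values

**Example 1:** Table 1 evaluates the formula of Theorem 3.2. The values are the same at levels $\alpha$ and $1-\alpha$.

| $p$ | $\alpha=0.5$ | $\alpha=0.8$ | $\alpha=0.95$ |
|---|---|---|---|
| 2 | 1.17 (2) | 1.38 (2) | 1.63 (2) |
| 3 | 1.50 (2) | 1.57 (2) | 1.99 (3) |
| 5 | 1.88 (3) | 2.03 (4) | 2.51 (4) |

Table 1: Largest sum $M_p(\alpha)$, with a maximizing $k$ in parentheses.

**Example 2:** Suppose that $|Q(\alpha+s)-Q(\alpha)|\sim c|s|^\gamma$ as $s\to0$, with $c>0$ and $0<\gamma<1$. Then $H(x)\sim c|x|^{1+\gamma}/(1+\gamma)$ at $0$. For each $\eta>0$ there is $C_\eta$ such that
$$H(x)\le(1+\eta)\frac{c|x|^{1+\gamma}}{1+\gamma}+C_\eta x^2\quad\text{on }\mathbb R.$$
Jensen's inequality and the choice $\xi=\pm\sqrt v$ show that $\Lambda(v)\sim cv^{(1+\gamma)/2}/(1+\gamma)$ as $v\to0$. Theorem 4.2 gives
$$\Sigma_p(F,\alpha)\sim\frac{c\,\varphi_\alpha^{1+\gamma}}{(1+\gamma)L}\,p^{(1-\gamma)/2}.$$
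Every growth exponent in $(0,1/2)$ thus occurs. For the bimodal density $|y|$ on $[-1,1]$, we get $\Sigma_p(F,1/2)\sim(2/\pi)^{3/4}p^{1/4}$, while the sum stays bounded at every other level.

**Example 3:** Let $Y$ be the minimum of $p$ independent exponential inputs with the same rate, and let $\ell=\log(1/\tau)$. Lemma 2.2 gives
$$S_j^\alpha=1-\frac{(p-1)\big(1-\tau^{1/(p-1)}\big)}{\ell}.$$
The sum tends to $\ell/2$ as $p\to\infty$. By Theorem 4.4, as $\alpha\to1$, this is asymptotically the largest value for any model with an exponential output.

## A Technical results

We first prove two lemmas of Section 2, then three auxiliary results used in Section 4.

*Proof of Lemma 2.1.* We may assume that $\varepsilon$ is uniform on $[0,1)$. Realize it as the fractional part of $W_1+\dots+W_p$, where the $W_j$ are independent uniform variables, independent of $\boldsymbol X$. As $j$-th input, take the image of $(X_j,W_j)$ under a Borel isomorphism onto $\mathbb R$. Then $Y$ is a function of the new inputs. For $U\ne[p]$, the vector $(W_j)_{j\in U}$ is independent of $(\boldsymbol X,\varepsilon)$. So the conditional distribution of $Y$ given the inputs in $U$ is unchanged. □

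*Proof of Lemma 2.3.* (a) For every $\theta$,
$$\operatorname{Cov}(\mathbb I_A,Z)=\mathbb E[(\mathbb I_A-\tau)(Z-\theta)]\le\mathbb E\psi_\alpha(Z,\theta),$$
with equality under the stated inclusions.

(b) Assume $\sigma>0$. Goldstein (2010) proved that the $L^1$ Wasserstein distance between $Z-\mathbb EZ$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_j\mathbb E|Z_j-\mathbb EZ_j|^3$. Here this is at most $c$. Since $\psi_\alpha(y,\theta)=\frac12|y-\theta|+(\alpha-\frac12)(y-\theta)$, the dispersions of these two centered distributions differ by at most $c/2$. By (a), the dispersion of $\mathcal N(0,\sigma^2)$ is $\sigma\varphi_\alpha$. □

**Lemma A.1.** *Let $\xi$ be centered and square integrable, and let $\eta>0$. Put $T(x)=\max(-\eta,\min(x,\eta))$ and $\xi^{[\eta]}=T(\xi)-\mathbb ET(\xi)$. Then*
$$|\xi^{[\eta]}|\le2\eta,\qquad\operatorname{Var}\xi^{[\eta]}\le\operatorname{Cov}(\xi,\xi^{[\eta]})\le\mathbb E\xi^2,\qquad\mathbb E|\xi-\xi^{[\eta]}|\le\frac{\mathbb E\xi^2}{2\eta}.$$

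*Proof.* The first claim is clear. For the second, take an independent copy $\xi'$ and integrate
$$(T(\xi)-T(\xi'))^2\le(\xi-\xi')(T(\xi)-T(\xi'))\le(\xi-\xi')^2.$$
Finally, $\xi-\xi^{[\eta]}$ is the centered version of $\xi-T(\xi)$, and $|\xi-T(\xi)|=(|\xi|-\eta)_+\le\xi^2/(4\eta)$. □

Let $\mathrm{kl}(x,q)=x\log(x/q)-x+q\ge0$. Let $\lambda:(0,\infty)\to\mathbb R$ be the inverse of the increasing function $s\mapsto(e^s-1)/s$, so that $\lambda(1)=0$. The first inequality below is the classical superadditivity of relative entropy, used in a similar way by Impagliazzo et al. (2014).

**Lemma A.2.** *Let $\mathbb P(A)=q\in(0,1)$ and $\pi_j=\mathbb P(A\mid X_j)$. For $y>0$ with $y\ne q$,*
$$\sum_j\mathbb E\,\mathrm{kl}(\pi_j,q)\le q\log\frac1q,\qquad\sum_j\mathbb E\,h_{y-q}(\pi_j-q)\le\frac{q\log(1/q)}{|\lambda(y/q)|}.$$

*Proof.* We have $\mathbb E\,\mathrm{kl}(\pi_j,q)=q\,\mathbb E[\log(\pi_j/q)\mid A]$. By independence, $\prod_j(\pi_j/q)$ has mean one, so its conditional mean given $A$ is at most $1/q$. Jensen's inequality gives the first bound.

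For every real $s$, $\mathrm{kl}(x,q)\ge sx-q(e^s-1)$. For $s=\lambda(y/q)$, which has the sign of $y-q$, the right-hand side equals $s(x-y)$. Hence $\mathrm{kl}(x,q)\ge|s|\,h_{y-q}(x-q)$, and the second bound follows. □

**Lemma A.3.** *Under Assumption 1, let $\ell=\log(1/\tau)$, $z=Q(\alpha)$ and $q=1-F$. As $\alpha\to1$, we have $Q(1-K\tau)\sim z$ for each fixed $K>0$, and*
$$\int_{-\infty}^z\log\frac1{q(t)}\,dt\sim\frac{z\ell}{1+\beta},\qquad\kappa=O\Big(\frac z{\tau\ell}\Big),\qquad\int_z^\infty q(t)\,dt=O\Big(\frac{\tau z}\ell\Big),\qquad L\sim\tau z.$$

*Proof.* Integrating the hazard rate gives $\log(1/q(t))\sim ct^\beta$ as $t\to\infty$. Hence $\ell\sim cz^\beta$ and $Q(1-K\tau)\sim z$. The first displayed estimate follows, because $\log(1/q)=O(F)$ is integrable at $-\infty$.

On the interval $Q(J)$ we have $q\ge\tau/2$ and $f/q\sim\beta\ell/z$ uniformly. This bounds $\kappa\le2/\inf_{Q(J)}f$ as stated.

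For $t\ge z$ and $\alpha$ close to one, $f(t)/q(t)\ge\beta\ell/(2t)$. Thus $q(t)\le\tau(z/t)^{\beta\ell/2}$, which gives the third estimate.

Finally, $L=\int_z^\infty q(t)\,dt+\tau(z-\mathbb EY)\sim\tau z$. □
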